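# The Price of Shallow Recursion in Regular Expression Synthesis: A Coupon-Collector Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive regex synthesizers alternately segment and partition their examples, but it has not been determined how much conciseness a further level of recursion can provide. We answer this question for the worst case. With $k$ positive examples, limiting the nesting of unions to depth $d$ loses a factor between $k/(d+1)$ and $\lceil (k-1)/d\rceil$. More generally, depth $d$ loses a factor $\Theta(1+k/T)$ against depth $D$, where $T=D\ln\frac{D}{D-d}$ approximates the time needed to collect $d$ out of $D$ coupons. The leading constant tends to 1 as $d$ grows. With only $m\le k$ negative examples, the loss at each fixed depth $d\ge3$ is $m$, up to factors polylogarithmic in $k$.

## 1 Introduction

Programming by example asks for a concise regular expression (regex) that accepts given positive strings and rejects given negative ones. The ReSyn framework of Kim et al. [1] builds such a regex recursively. It cuts the positives into segments, producing a Concatenation, or divides them into groups, producing a Union. Its experiments favor recursion over a single split.

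The accompanying theory cannot explain this advantage. Kim et al. study regexes for finite languages without negative examples, and identify the optimal cost with the length of a shortest common supersequence $s_1\cdots s_t$. The flat regex $s_1?\cdots s_t?$ is then optimal. Any benefit of nesting must therefore come from the negatives. This leads to our question:

> Given the number of examples, how much conciseness can be lost by stopping the recursion at depth $d$ instead of depth $D$?

Table 1 gives the answer. It is unlike classical formula balancing, where logarithmic depth comes at little cost. To stay within a constant factor of the optimum, the depth must be linear in the number of positives.

| Negatives | Depths compared | Worst-case cost ratio | Source |
|---|---|---|---|
| none | $1$ and $\infty$ | $1$ | follows from [1] |
| any number | $d$ and $\infty$ | between $\frac{k}{d+1}$ and $\lceil\frac{k-1}{d}\rceil$ | Theorem 1 |
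| any number | $d$ and $D$ | $\Theta\big(1+k/(D\ln\frac{D}{D-d})\big)$ | Theorem 2 |
| $m\le k$ | fixed $d\ge3$ and $D>d$ | $m$, up to $\mathrm{polylog}\,k$ factors | Theorem 3 |

*Table 1: The price of shallow recursion with $k$ positives. All lower bounds use binary strings.*

We make three contributions:

- We show that processing the positives in batches of $d$ is an asymptotically optimal way to meet a depth limit $d$.
- We determine the price between any two depths. In particular, one extra level is worth a factor $\Theta(1+k/(d\log(d+1)))$.
- We show that any $m$ strings can be excluded at depth three with nearly linear cost, and prove a nearly matching lower bound on the price.

## 2 Related Work

**Size of Regular Expressions.** The study of symbol counts goes back to Ehrenfeucht and Zeiger [2]. Cseresnyes and Seiwert [3] obtain lower bounds for finite languages by decomposing expressions into products. Vilander [4] characterizes the size of a separating regex by a game, and notes that the game can also track nesting. Our use of prefix–suffix exchanges follows the fooling-set method [5].

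**Depth Reduction and Depth Hierarchies.** A regex for a finite language is a monotone non-commutative formula. Such a formula of size $s$ can be given depth $O_\varepsilon(\log s)$ and size $s^{1+\varepsilon}$ [6; 7, Theorem 10]. Fournier et al. [7] also give depth bounds in terms of degree, with matching monotone lower bounds.

For Boolean circuits, an average-case depth hierarchy [8] can be turned into a separation on a sample by Occam's counting argument [9]. Lemma 5 follows that pattern. It loses a power of $\log k$ that grows with $d$, so it does not reveal the dependence on depth.

**Absent Factors.** Lemma 4 selects cut positions by their local contents and treats periodic regions separately. This idea comes from string synchronizing sets [10]. A similar case division is used to compute shortest absent substrings [11].

**Positioning of Our Work.** The earlier trade-offs are measured by formula size, degree or input length. We know of no earlier tight trade-off in the number of examples.

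## 3 Proposed Method

After fixing notation, we give an upper-bound method based on batching and a lower-bound method based on deleting examples. We then turn to samples with few negatives. Complete proofs of the lemmas are in the appendices.

**Definitions and Notation.** Fix a finite alphabet $\Sigma\supseteq\{0,1\}$, and write $[k]=\{1,\dots,k\}$. As in the formal cost definition of [1], regexes denote finite languages. They are built from symbols and the empty string $\lambda$ by Concatenations and Unions of any arity. We abbreviate $R\mid\lambda$ to $R?$.

The *cost* $c_E(R)$ counts symbol occurrences. The *depth* is the largest number of Unions on a root-to-leaf path, that is, the number of nested partitioning steps.

A *sample* is a pair of disjoint finite sets $P,N\subseteq\Sigma^*$, where $P$ contains a nonempty string. A regex is *consistent* if it accepts all of $P$ and none of $N$. For $1\le d\le\infty$, let $c_d(P,N)$ be the least cost of a consistent regex of depth at most $d$. For $k\ge2$ and $d<D\le\infty$, define

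$$\rho(k,d,D)=\sup_{|P|\le k}\frac{c_d(P,N)}{c_D(P,N)}.$$

We write $\rho_m(k,d,D)$ when also $|N|\le m$. Finally, put

$$T(d,D)=D\ln\frac{D}{D-d},\qquad T(d,\infty)=d.$$

Drawing $t$ coupons from $D$ kinds yields about $D(1-e^{-t/D})$ kinds, which equals $d$ at $t=T$. As $T$ decreases with $D$, we have $d\le T\le(d+1)\ln(d+1)$.

**Batching the Positives.** We divide the positives into batches and keep one copy of the regex per batch. A Union disappears from a copy if the whole batch takes the same branch. Along a path, a batch therefore pays only for the Unions it "collects".

**Lemma 1.**

(a) $\rho(k,d,\infty)\le\lceil(k-1)/d\rceil$.

(b) Let $2\le d<D<\infty$, and let $g\ge2$ be an integer. Let $\beta$ be the supremum of $\Pr[Y\ge d-1]$ over sums $Y$ of $D$ independent 0/1 variables with $\mathbb EY\le D(1-e^{-k/(D(g-1))})$. Then $\rho(k,d,D)\le g+k\beta$.

**Deletion Trees.** For lower bounds, we construct samples on which every consistent regex must follow a batching strategy.

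**Definition 1.** A *deletion tree* is a finite rooted tree whose nodes $v$ carry sets $S_v\subseteq[k]$ and integer weights $w_v\ge0$, not all zero. The root carries $[k]$, and each child carries a subset of its parent's set.

A *$d$-schedule* assigns a partition $\pi_v$ to each $S_v$, with every block at a child contained in a block at its parent. For $i\in S_v$, the blocks containing $i$ on the path to $v$ form a chain $[k]\supseteq A_0\supseteq A_1\supseteq\cdots$. Every such chain must have at most $d$ strict inclusions, called *changes*. The *cost* of the schedule is $\sum_vw_v|\pi_v|$.

**Lemma 2.** Suppose that every $d$-schedule of some deletion tree of height at most $D$ costs at least $\gamma\sum_vw_v$. Then $\rho(k,d,D)\ge\gamma$.

Trees that delete examples in every possible order give the next bounds.

**Lemma 3.**

(a) $\rho(k,d,\infty)\ge k/(d+1)$.

(b) Let $D<\infty$, let $a>0$, and let $\theta\in(0,1)$ be rational. With $h=(1-\theta)/D$,

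$$\rho(k,d,D)\ge\frac{k}{a+1/\theta}\,\Pr\big[\mathrm{Bin}(D,1-e^{-ah})>d\big].$$

For fixed $D,a,\theta$, strings of length $O(\log^Dk)$ achieve any fixed fraction less than 1 of this bound.

**Samples with Few Negatives.** Without using a deep solution at all, one can recognize each positive by a factor that occurs in no negative. Listing these factors may be too expensive, but they can be grouped into a cheap union of products.

**Lemma 4.** Let $|P|\le k$ and $|N|\le m$, where $2\le m\le k$. If the longest positive has length $n$, then $c_3(P,N)=O(mn\log^3k)$.

**Lemma 5.** Fix $d\ge1$. For large $k$, there is a sample with $|P|\le k$ and $|N|\le k\,\mathrm{polylog}\,k$ such that

$$c_{d+1}(P,N)\le\mathrm{polylog}\,k,\qquad c_d(P,N)=\Omega(k).$$

Every negative differs from some positive by at most six substitutions.

## 4 Results and Analysis

We divide the main question into three parts.

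- **RQ1:** What does depth $d$ lose against unlimited recursion?
- **RQ2:** What does it lose against a given depth $D$?
- **RQ3:** How many negatives are needed for a large loss?

### 4.1 RQ1: Unlimited Recursion

Lemmas 1(a) and 3(a) give the first answer.

**Theorem 1.** For all $k\ge2$ and $d\ge1$,

$$\frac{k}{d+1}\le\rho(k,d,\infty)\le\Big\lceil\frac{k-1}{d}\Big\rceil.$$

Thus $k-1$ is exactly the least depth that always preserves the optimum. Guaranteeing a factor $r$ requires depth at least $k/r-1$.

### 4.2 RQ2: The Coupon-Collector Law

**Theorem 2.** Write $T=T(d,D)$. For every $\varepsilon>0$ there is a $d_0$ such that, for all $k\ge2$ and $d_0\le d<D\le\infty$,

$$(1-\varepsilon)\frac kT\le\rho(k,d,D)\le(1+\varepsilon)\frac kT+2.$$

For all $1\le d<D\le\infty$, we have $\rho(k,d,D)=\Theta(1+k/T)$ with absolute constants.

Appendix D derives this from Lemmas 1 and 3. For large $d$ and $k\gg d\ln d$, one extra level can save a factor of about $k/(d\ln d)$. Unlimited extra levels can save about $k/d$. For fixed $D$, a ratio $\Omega(k)$ already occurs on strings of length $O(\log^Dk)$.

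### 4.3 RQ3: The Number of Negatives

**Theorem 3.** Fix $d\ge3$. There is a constant $C$ such that, for $2\le m\le k$ and $d<D\le\infty$,

$$\Omega(m/\log^Cm)\le\rho_m(k,d,D)\le O(m\log^3k).$$

*Proof.* Every consistent regex costs at least the length of the longest positive, so Lemma 4 gives the upper bound. For the lower bound, we may assume $m$ is large. Apply Lemma 5 with $\lfloor m/\log^{C'}m\rfloor$ positives, where the constant $C'$ is large enough that $|N|\le m$. ∎

### 4.4 Case Study and Limitations

**A small example.** Let $P=\{\lambda,0,01\}$. Without negatives, $0?1?$ has cost 2 and depth 1. With $N=\{1\}$, the regex $(01?)?$ still has cost 2, but depth 1 requires cost 3. The ratio is the value $k/(d+1)$ of Theorem 1.

**Ten positives.** The benchmarks of [1] use at most ten positives. At this size, depth 3 has a worst-case ratio between $2.5$ and $3$. Depth 9 is the least depth that never loses anything.

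**Other operators.** Theorems 1 and 2 remain true if leaves may also be character classes or expressions $R^*$, $R^+$ and $R?$, with depth counting only the Unions outside these leaves. The argument is at the end of Appendix B. Counted repetitions must be charged for their expansions.

**Limitations and future work.** These results concern worst-case conciseness, not running time or generalization. The strings used for Theorem 1 have length exponential in $k$ or more. Theorem 3 leaves a polylogarithmic gap, and we have not determined the dependence on $m$ when $d\le2$ or when $d$ grows.

## 5 Conclusions

Negative examples make nesting valuable, and a coupon-collector time measures how valuable it can be. In the worst case, no method of limiting depth is asymptotically better than batching the positives. At a fixed depth of at least three, the possible loss is governed by the smaller of the two example counts.

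## References

[1] S. Kim, H. Cheon, S.-H. Kim, Y.-S. Han, S.-K. Ko. ReSyn: A generalized recursive regular expression synthesis framework. arXiv:2603.24624, 2026.

[2] A. Ehrenfeucht, P. Zeiger. Complexity measures for regular expressions. *J. Comput. Syst. Sci.*, 1976.

[3] E. Cseresnyes, H. Seiwert. Regular expression length via arithmetic formula complexity. arXiv:2012.15617.

[4] M. Vilander. Games for succinctness of regular expressions. arXiv:2109.08324.

[5] J.-C. Birget. Intersection and union of regular languages and state complexity. *Inf. Process. Lett.*, 1992.

[6] N. Bshouty, R. Cleve, W. Eberly. Size-depth tradeoffs for algebraic formulas. *SIAM J. Comput.*, 1995.

[7] H. Fournier, N. Limaye, G. Malod, S. Srinivasan, S. Tavenas. Towards optimal depth-reductions for algebraic formulas. arXiv:2302.06984.

[8] J. Håstad, B. Rossman, R. Servedio, L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. *J. ACM*, 2017.

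[9] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.

[10] D. Kempa, T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. *STOC*, 2019.

[11] P. Charalampopoulos, M. Mohamed, S. Pissis, H. Verbeek, W. Zuba. Faster algorithms for shortest unique or absent substrings. arXiv:2605.04826.

[12] N. Fine, H. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 1965.

## Appendix A: Batching

Given a consistent regex $R$, fix one parse for each positive. A parse visits all children of a visited Concatenation and one child of a visited Union. Let $A(e)$ be the set of positives that visit node $e$.

For a nonempty set $B$ of positives, form $R[B]$ by deleting the nodes not visited by $B$ and contracting Unions left with one child. Then $B\subseteq L(R[B])\subseteq L(R)$. Each remaining Union on a path strictly reduces the set of visitors from $B$, so $R[B]$ has depth at most $|B|-1$. The same construction applies to subexpressions.

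*Proof of Lemma 1(a).* Let $R=R[P]$ be optimal. Every child $e$ of a topmost Union has $|A(e)|\le k-1$. Divide $A(e)$ into at most $\lceil(k-1)/d\rceil$ batches of size at most $d$. Replace $e$ by the expressions $e[B]$, all as children of that same Union.

The result is consistent and has depth at most $d$. It contains at most $\lceil(k-1)/d\rceil$ copies of each leaf. ∎

*Proof of Lemma 1(b).* Let $R$ be optimal at depth $D$. Assign the positives independently and uniformly to $g$ batches.

In each $R[B]$, consider every Union that is the $(d-1)$-th on its path from the root. Replace it by a Union with one branch per visitor, consisting of the concatenation of the leaves that this visitor uses there. Take the Union of the results over all nonempty batches. This regex is consistent and has depth at most $d$.

Fix a leaf $\ell$ of $R$. Let $X_t$ be the set of positives that leave the path to $\ell$ at its $t$-th Union. Pad with empty sets to obtain $X_1,\dots,X_D$. These sets and $A(\ell)$ are pairwise disjoint.

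For a fixed batch $B$, let $Y$ count the sets $X_t$ that meet $B$. It is a sum of independent 0/1 variables and is independent of $B\cap A(\ell)$. By concavity and $1-1/g\ge e^{-1/(g-1)}$,

$$\mathbb EY=\sum_t\big(1-(1-1/g)^{|X_t|}\big)\le D\big(1-e^{-k/(D(g-1))}\big).$$

If $\ell$ remains in $R[B]$, at most $Y$ Unions remain above it. So the batch contributes at most one copy of $\ell$ when $Y<d-1$, and at most $|B\cap A(\ell)|$ copies otherwise. The expected total number of copies is at most $g+k\beta$. Summing over leaves proves the claim. ∎

## Appendix B: From Regexes to Schedules

*Proof of Lemma 2.*

**The sample.** For a node $v$ with children $v_1,\dots,v_t$, where $t\ge0$, define

$$U_v=1^{w_v+1}\,(0\mid U_{v_1})\cdots(0\mid U_{v_t})\,1.$$

Let $U$ be the expression at the root. For $i\in[k]$, obtain $p_i\in L(U)$ by choosing $U_v$ in $(0\mid U_v)$ exactly when $i\in S_v$. Let $P=\{p_1,\dots,p_k\}$. We identify positives by their indices, even if some strings coincide.

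A *crossover* is a prefix of a positive followed by a suffix of a positive, possibly the same one. Let $N$ consist of all crossovers outside $L(U)$. Then $U$ is consistent, so

$$c_D(P,N)\le\sum_v(w_v+3).\tag{1}$$

**States.** Draw $U$ as a series-parallel automaton, with one edge for each symbol occurrence. Each $U_v$ begins and ends with 1, and each Union has a symbol before and after it within its parent. Hence no two edges leaving a state have the same label, and no two edges entering a state have the same label. The automaton is deterministic in both directions.

Order its states from left to right in $U$. Every edge goes forward. If $x_v<y_v$ are the end states of $U_v$, the states strictly between them are exactly the inner states of $U_v$. The path of $p_i$ visits some inner state of $U_v$ if and only if $i\in S_v$.

Suppose that $\alpha$ is a prefix of $p_i$, that $\alpha'$ is a suffix of $p_j$, and that $\alpha\alpha'\in L(U)$. Determinism in both directions implies that the state of $p_i$ after $\alpha$ equals the state of $p_j$ before $\alpha'$.

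Now let $E$ be any consistent regex of depth at most $d$, with fixed parses. If $i$ and $j$ visit a node $e$, we can switch from one parse to the other on entering $e$, or on leaving it. Both crossovers are accepted by $E$, so they belong to $L(U)$. Thus all visitors of $e$ enter it at one state $s_e$ and leave it at one state $t_e$.

Call $[s_e,t_e]$ the *interval* of $e$. A Union passes its interval to its visited children. A Concatenation divides its interval into consecutive subintervals.

**The schedule.** For $i\in S_v$, the nodes of the parse of $p_i$ whose intervals contain $[x_v,y_v]$ form a path from the root. Let $e=e(i,v)$ be its last node.

This node is not a leaf, since $p_i$ reads at least two symbols in $U_v$. It is not a Union, since the chosen child would have the same interval. So it is a Concatenation with a boundary state strictly between $x_v$ and $y_v$. All its visitors pass through that state, which gives $A(e)\subseteq S_v$. Moreover, $e(j,v)=e$ for every $j\in A(e)$. The sets $A(e(i,v))$ therefore form a partition $\pi_v$ of $S_v$.

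If $v'$ is a child of $v$ and $i\in S_{v'}$, then $e(i,v')$ equals or lies below $e(i,v)$. Visitor sets shrink only at Unions. Hence these partitions form a $d$-schedule.

**The cost.** Take a block $A(e)\in\pi_v$ and one of the first $w_v$ edges of $U_v$. Some leaf below $e$ reads this edge for a member of the block. Different edges give different leaves, because the intervals differ. For one edge, different blocks give different leaves, because the visitor sets are disjoint. Therefore

$$c_E(E)\ge\sum_vw_v|\pi_v|\ge\gamma\sum_vw_v.\tag{2}$$

Multiply all weights by an integer $W$, compare (1) with (2), and let $W\to\infty$. ∎

**Remark (other operators).** Suppose that a leaf $R^*$, $R?$ or $R^+$ of $E$ matches a nonempty factor $y$ of a positive $xyz$. Then $E$ also accepts $xz$ or $xyyz$. Both are crossovers joining different states, so both lie in $N$. Such leaves therefore match only $\lambda$ in the parses. A character class reads one symbol and costs at least one, so (2) is unchanged. Appendix A only copies and deletes leaves, and also applies unchanged.

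## Appendix C: Lower Bounds for Schedules

*Proof of Lemma 3(a).* Give the root weight zero and a single child with set $[k-1]$. Every other node with $|S_v|=s$ has weight $s!$. If $s\ge2$, it has $s$ children, each deleting a different element. Each level below the root has total weight $(k-1)!$, so $\sum_vw_v=(k-1)(k-1)!$.

Fix a schedule, a non-root node $v$ with $|S_v|=s$, and a block $A\in\pi_v$ of size $a$. Suppose that every chain continuing from $A$ makes at most $j$ further changes. Let $V$ be the cost contributed in the subtree of $v$ by blocks contained in $A$. We claim that

$$V\ge\frac{a\,(s+1)!}{j+2}.\tag{3}$$

For $s=1$, this says $1\ge2/(j+2)$. For $s\ge2$, use induction.

- Each of the $s-a$ children that keep all of $A$ contributes at least $a\,s!/(j+2)$.
- In each of the other $a$ children, all remaining blocks have changed. These blocks have $a-1$ elements in total, so they contribute at least $(a-1)s!/(j+1)$.

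Adding the weight $s!$ of $v$ gives

$$\frac V{s!}-\frac{a(s+1)}{j+2}\ \ge\ 1+\frac{a(a-1)}{j+1}-\frac{a(a+1)}{j+2}\ =\ \frac{(a-j-1)(a-j-2)}{(j+1)(j+2)}.$$

The numerator is a product of consecutive integers, so it is nonnegative. This proves (3).

Every block at the root's child differs from $[k]$, so (3) applies there with $j=d-1$. The schedule costs at least $(k-1)\,k!/(d+1)$. Lemma 2 finishes the proof. ∎

*Proof of Lemma 3(b).*

**The tree.** Put $Q_t=1-th$ and $q_t=Q_t/Q_{t-1}$, so that $Q_D=\theta$. Let $\Omega_t$ be a finite multiset of subsets of $[k]$ whose uniformly random member contains each element independently with probability $q_t$. It exists because $q_t$ is rational.

The nodes at level $t\le D$ are the sequences $(K_1,\dots,K_t)\in\Omega_1\times\cdots\times\Omega_t$, carrying the set $K_1\cap\cdots\cap K_t$. Leaves have weight one, and all other nodes have weight zero. By Lemma 2, it suffices to bound $\mathbb E|\pi_v|$ from below, for any schedule and a uniformly random leaf $v$.

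**One surviving example.** Condition on $i\in S_v$. The sets $K_t$ remain independent. Let $Z_t$ count the other members of the block of $i$ at level $t$. Blocks only shrink, so

$$\mathbb E[Z_t\mid K_1,\dots,K_{t-1}]\le q_tZ_{t-1}.$$

Let $G$ be the event that $Z_t\le aQ_t$ for some $0\le t\le D$. Iterating the inequality from the first such time gives $\mathbb E[Z_D\mid G]\le a\theta$. By Jensen's inequality,

$$\mathbb E\frac1{1+Z_D}\ge\frac{\Pr[G]}{1+a\theta}.\tag{4}$$

Call step $t$ *idle* if $Z_{t-1}>aQ_{t-1}$ and the block of $i$ does not change. An idle step requires $\lceil aQ_{t-1}\rceil$ specified other elements to survive. Given the past, its probability is at most

$$(1-h/Q_{t-1})^{aQ_{t-1}}\le e^{-ah}.$$

The number of idle steps is thus stochastically dominated by $\mathrm{Bin}(D,e^{-ah})$. If $G$ fails, at least $D-d$ steps are idle. Hence

$$\Pr[G]\ge\Pr[\mathrm{Bin}(D,1-e^{-ah})>d].$$

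The number of blocks is the sum, over surviving elements, of the reciprocal of their block size. Each element survives with probability $\theta$. Multiplying (4) by $\theta$ and summing over $i$ proves the bound.

**Short strings.** Fix $D,a,\theta$ and a small $\delta>0$. By Chernoff's bound and a union bound, we can replace each $\Omega_t$ by $O(\log k)$ sampled members so that

$$\Pr[B\subseteq K_t]\in(1\pm\delta)\,q_t^{|B|}\qquad\text{whenever }|B|\le a+2.$$

The proof uses only such sets $B$. Each conditional probability grows by at most the factor $\kappa=(1+\delta)/(1-\delta)$, so the bound becomes

$$\frac{k\theta(1-\delta)^D}{1+a\theta\kappa^D}\,\Pr[\mathrm{Bin}(D,1-\kappa e^{-ah})>d].$$

Its ratio to the original bound tends to 1 as $\delta\to0$. The tree now has $O(\log^Dk)$ nodes, of which at least a fraction $1/(D+1)$ are leaves. A large constant $W$ therefore suffices in Lemma 2. By (1), all strings have length $O(\log^Dk)$. ∎

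## Appendix D: Proof of the Coupon-Collector Law

**Lemma 6.** Fix $0<\varepsilon<1$. Let $u=1-d/D$, and let $Y$ be a sum of $D$ independent 0/1 variables. As $d\to\infty$, uniformly in finite $D>d$:

(i) if $\mathbb EY\le D(1-u^{1-\varepsilon})$, then $\Pr[Y\ge d-1]=o(d^{-2})$;

(ii) if $\mathbb EY\ge D(1-u^{1+\varepsilon})$, then $\Pr[Y\le d]=o(1)$.

*Proof.* First let $u\ge1/2$. The ratios $(1-u^{1-\varepsilon})/(1-u)$ and $(1-u^{1+\varepsilon})/(1-u)$ extend continuously to $[1/2,1]$, where they stay strictly below and above 1, respectively. For some $\eta=\eta(\varepsilon)>0$, we thus have $\mathbb EY\le(1-\eta)d$ in (i) and $\mathbb EY\ge(1+\eta)d$ in (ii). Chernoff's bound gives $e^{-\Omega(d)}$ in both cases.

Now let $u<1/2$. Put $Z=D-Y$ and $r=D-d=uD\ge1$.

In (i), $\mathbb EZ\ge ru^{-\varepsilon}\ge\max(2^\varepsilon r,D^\varepsilon)$. Chernoff's bound gives $\Pr[Z\le r+1]\le e^{-\Omega(D^\varepsilon)}$.

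In (ii), $\operatorname{Var}Z\le\mathbb EZ\le ru^\varepsilon\le2^{-\varepsilon}r$. Chebyshev's inequality gives $\Pr[Z\ge r]=O(u^\varepsilon/r)=O(D^{-\varepsilon})$. ∎

*Proof of Theorem 2.* Theorem 1 covers $D=\infty$. Let $D$ be finite, so that $u=e^{-T/D}$, and let $\varepsilon$ be small and rational.

For the upper bound, take $g=\lceil k/((1-\varepsilon)T)\rceil+1$ in Lemma 1(b). Lemma 6(i) gives $\beta=o(d^{-2})=o(1/T)$. Hence

$$\rho(k,d,D)\le\Big(\frac1{1-\varepsilon}+o(1)\Big)\frac kT+2.$$

For the lower bound, take $\theta=\varepsilon$ and $a=(1+\varepsilon)T/(1-\varepsilon)$ in Lemma 3(b). Then $e^{-ah}=u^{1+\varepsilon}$ and $1/\theta=o(T)$. By Lemma 6(ii),

$$\rho(k,d,D)\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Big)\frac kT.$$

Rescaling $\varepsilon$ proves the first assertion. Since $\rho\ge1$, it also proves the second for all $d$ above an absolute constant.

For the remaining values of $d$, we have $T=\Theta(1)$ and $\rho\le k$. Lemma 3(b) with $a=1$ and $\theta=1/2$ gives $\rho(k,d,D)\ge\rho(k,d,d+1)=\Omega(k)$. ∎

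## Appendix E: Excluding Few Strings at Depth Three

**Lemma 7.** Let $F\subseteq\mathcal X\times\mathcal Y$, where $|F|,|\mathcal X|,|\mathcal Y|\le M$. The complement of $F$ is a union of rectangles $X\times Y$ with $\sum(|X|+|Y|)=O(M\log2M)$.

*Proof.* Order $\mathcal Y$. If $x$ occurs in $f_x$ pairs of $F$, its allowed partners form at most $f_x+1$ intervals. Split each into $O(\log2M)$ dyadic intervals. For each dyadic interval $Y$, let $X$ contain the elements that use it. Both $\sum|X|$ and $\sum|Y|$ are $O(M\log2M)$. ∎

*Proof of Lemma 4.* Our regex will accept only strings of length at most $12n$, so discard longer negatives. Let $\Delta$ be the concatenation of $n$ copies of the Union of $\lambda$ and all symbols. It has depth one and cost $O(n)$. If no negative remains, use $\Delta$.

Let $\hat w$ denote $w$ padded on both sides with infinitely many copies of a new symbol $\#$. Call a string *present* if it is a factor of $\hat w$ for some $w\in N$, and *absent* otherwise.

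A *pattern* is an expression $X\,v^j(v?)^{j'}\,Y$ that matches only absent strings, each of length at most $10n$. Here $v\in\Sigma^*$, while $X\subseteq\#^*\Sigma^*$ and $Y\subseteq\Sigma^*\#^*$ are finite sets written as Unions of strings. A pattern *covers* $p$ if it matches a factor of $\hat p$.

**Assembling patterns.** Suppose that some patterns cover all nonempty positives. Split them into four kinds, according to whether the string from $X$ begins with $\#$ and whether the string from $Y$ ends with $\#$. For each kind, erase the padding, take the Union of its patterns, and attach $\Delta$ on each side that had no padding. Take the Union of the results, adding $\lambda$ if $\lambda\in P$.

This regex has depth at most three and accepts $P$. If it accepts $w$, then $\hat w$ contains an absent string, so $w\notin N$. It remains to find covering patterns of total cost $O(mn\log^3k)$.

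**Scales.** For a nonempty positive $p$, let $z$ be a shortest absent factor of $\hat p$. Since $\#p\#$ is absent, $|z|\le n+2$. By minimality, only the first and last symbols of $z$ can be $\#$.

Put $\tau_0=\max(2,\lceil n/k\rceil)$. If $|z|\le18\tau_0$, use $z$ itself as a pattern. These patterns cost at most $36n$ in total if $n\ge k$. Otherwise they have length at most 36, and there are only $O(1)$ different ones.

Put $\tau_{i+1}=\lfloor3\tau_i/2\rfloor$. Every other positive satisfies $18\tau<|z|\le27\tau$ for one of $O(\log k)$ values $\tau=\tau_i$. Fix such a value. We cover its positives at cost $O(mn\log^2k)$, using strings of length at most $57\tau\le10n$.

For these positives, every factor of $\hat p$ of length at most $18\tau$ is present. Consider the $\tau$ *windows*

$$z[c+1\,..\,c+4\tau],\qquad13\tau<c\le14\tau.$$

None contains $\#$.

**Case 1: the windows are distinct.** Mark each string of $\Sigma^{4\tau}$ independently with probability $\min(1,\ln(4k)/\tau)$. With probability at least $3/4$, every positive in this case has a marked window. By Markov's inequality, we can fix such a marking for which the negatives contain only $M=O(mn\log k/\tau)$ occurrences of marked strings.

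For each of these occurrences, record the pair $(x,y)$, where $x$ consists of the $14\tau$ symbols before its start and $y$ of the $14\tau$ symbols from its start. Let $F$ be the set of recorded pairs, with projections $\mathcal X$ and $\mathcal Y$. Every $y\in\mathcal Y$ begins with a marked string. So for $(x,y)\in\mathcal X\times\mathcal Y$, the string $xy$ is present exactly when $(x,y)\in F$.

Take the corresponding pair $(x,y)$ at a marked window of a positive. The string $x$ followed by the window is present, and so is $y$. Thus $x\in\mathcal X$ and $y\in\mathcal Y$. But $xy$ contains $z$, so $(x,y)\notin F$.

The rectangles of Lemma 7 therefore give covering patterns $XY$ of total cost $O(\tau M\log2M)$. This is $O(mn\log^2k)$, because $\tau\ge n/k$ and $m\le k$.

**Case 2: two windows coincide.** A Lyndon word is a primitive string that is least among its rotations. Call an occurrence of $v^j$ a *run* if

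- $v$ is a Lyndon word over $\Sigma$ with $|v|\le\tau$,
- $j|v|\ge3\tau$, and
- no further copy of $v$ immediately precedes or follows it.

Its *head* and *tail* are the $14\tau$ symbols before and after it.

By the Fine–Wilf theorem [12], a string of length at least $a+b$ with periods $a$ and $b$ has period $\gcd(a,b)$. Two runs overlapping in at least $2\tau$ symbols therefore have the same word $v$ in the same phase, and so coincide. Distinct runs start more than $\tau$ apart. Hence the negatives contain $O(mn/\tau)$ runs.

Equal windows at offsets $c<c'$ give a factor of $z$ with period $c'-c<\tau$ and length $4\tau+c'-c$. It contains a power of a Lyndon word $v$, with $|v|\le c'-c$, that has length at least $3\tau$ and starts at an offset in $[c,c')$. Extend this power to a run $v^j$ of $\hat p$, with head $x$ and tail $y$. Then $xv^jy$ contains $z$, so it is absent.

For each $v$, put $j_0=\lceil3\tau/|v|\rceil$ and $j_1=\lceil28\tau/|v|\rceil$. Let $F_v$ be the set of head–tail pairs of the runs of $v$ in the negatives, with projections $\mathcal X_v$ and $\mathcal Y_v$. The strings $xv^{j_0}$ and $v^{j_0}y$ have length less than $18\tau$, so they are present. Thus $x\in\mathcal X_v$ and $y\in\mathcal Y_v$.

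For $x'\in\mathcal X_v$, $y'\in\mathcal Y_v$ and $i\ge j_0$, the string $x'v^iy'$ is present exactly when some negative has a run $v^i$ with that head and tail. For every $v$, we use three families of patterns.

1. For each rectangle $X\times Y$ given by Lemma 7 for $F_v$, use $Xv^{j_0}(v?)^{j_1-j_0}Y$.
2. For each $(x',y')\in F_v$ and each maximal interval $[a,b]\subseteq[j_0,j_1]$ of exponents that do not occur with this pair, use $x'v^a(v?)^{b-a}y'$.
3. Use every absent string of the form $x'v^{j_1}$ or $v^{j_1}y'$, with $x'\in\mathcal X_v$ and $y'\in\mathcal Y_v$.

If $j\le j_1$, family 1 or 2 matches $xv^jy$. If $j>j_1$, then $z$ cannot meet both $x$ and $y$. It then occurs in $xv^{j_1}$ or $v^{j_1}y$, after a shift by a multiple of $|v|$ if it lies inside the run. Family 3 covers this positive.

Families 2 and 3 contain $O(1)$ patterns per run of the negatives, each of cost $O(\tau)$. By Lemma 7, family 1 costs $O(mn\log k)$ over all $v$. Summing both cases over the scales completes the proof. ∎

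## Appendix F: A Separation with Few Negatives

*Proof of Lemma 5.*

**The language.** Put $r=\lceil2\log_2k\rceil$ and $b=1000r^{2d+2}$. Let $\Gamma$ be the set of binary strings of length $b$ with exactly three ones, and let $q=|\Gamma|$. Define

$$H_0=\bigcup_{x\in\Gamma}xx,\qquad H_j=\bigcup_{x\in\Gamma}x\,(H_{j-1})^r\,x,\qquad L=L\big((H_d)^r\big).$$

All strings of $L$ have one length $n\le4br^{d+1}$. Thus $q=\binom b3\ge2(n+1)^2$. The regex $(H_d)^r$ has depth $d+1$ and cost at most $nq^{d+1}=\mathrm{polylog}\,k$.

Call the part matched by one $H_j$ an *item*, and its two outer copies of $x$ its *brackets*. The $r$ items matched by one $(H_j)^r$ form a *$j$-group*. Items and groups occupy the same positions in all strings of $L$.

A *mutant* of $p\in L$ replaces one opening bracket by another member of $\Gamma$. It lies outside $L$ and differs from $p$ in at most six positions. A regex *isolates* $p$ if it accepts $p$ and none of its mutants.

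We show that a regex $E$ of depth at most $d$ and cost at most $s$, where $1\le s\le k$, isolates at most half of $L$. After removing redundant occurrences of $\lambda$ and flattening, $E$ has $O(s)$ nodes. Allowing Concatenations with one factor, we may assume that the root and all children of Unions are Concatenations, whose own children are leaves or Unions.

**Some node cuts a whole group.** Fix a parse of an isolated string. A Concatenation *cuts* an item if one of its boundaries lies at or after the end of the opening bracket, and at or before the start of the closing bracket.

Suppose that a Concatenation of depth at most $j$ covers a $j$-group, as the root does for $j=d$. If $j=0$, it cuts every item of the group. If $j>0$ and some item is not cut, the $(j-1)$-group inside that item is covered by a single Union child. The chosen branch of that Union has depth at most $j-1$, and we continue there. So some Concatenation $e$ cuts all $r$ items of some group.

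**Counting isolated strings.** Choose a cutting boundary for each of these items. For the $i$-th one, record its position $t_i$ in the string. Also record the number $\nu_i$ of children of $e$ before it that do not accept $\lambda$. Both numbers lie in $\{0,\dots,n\}$. Together with $e$ and the group, they form a *signature*. There are $O(sn)(n+1)^{2r}$ signatures.

Suppose that two distinct isolated strings have the same signature and agree outside the brackets of these $r$ items. Let $i$ be the first item whose brackets differ. Their prefixes of length $t_i$ differ only in its opening bracket.

Since the values $\nu_i$ agree, every child of $e$ between the two chosen boundaries accepts $\lambda$. Follow the parse with the earlier boundary up to that boundary, skip these children, and continue with the other parse. This accepts a mutant of the second string, a contradiction.

Each signature therefore belongs to at most $|L|/q^r$ isolated strings. For large $k$, the isolated fraction of $L$ is at most

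$$O(sn)\,\frac{(n+1)^{2r}}{q^r}\le O(kn)\,2^{-r}\le\frac12.$$

**The sample.** Draw $k$ positives independently and uniformly from $L$, and let $N$ be the set of their mutants. Then $|N|\le knq$, and $(H_d)^r$ is consistent.

A consistent regex must isolate every positive. For a fixed $E$ as above, this has probability at most $2^{-k}$. There are only $2^{O(s)}$ normalized regexes of cost at most $s$. Taking $s=\lfloor\gamma k\rfloor$ for a small constant $\gamma>0$, a union bound gives a sample with which none of them is consistent. For this sample, $c_d(P,N)>s$. ∎
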